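# THE PRESIMULATION EFFORT NEEDED FOR PROBABILISTIC BOUNDED RELATIVE ERROR: A WORST-CASE TRICHOTOMY FOR TAME FAMILIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a parametric family contains an importance sampler with a known bound on its relative error at every level of a continuously nested rare event model. We ask how many calls to a black-box simulator are needed to learn a sampler with probabilistic bounded relative error. We take the worst case over such models with outputs in $[0,1]$ and mean at least $2^{-L}$, and impose a deterministic cap on the number of calls. For every tame (formula-defined) family of positive densities on an atomless space, exactly one of three cases occurs: no call is needed; the effort is unbounded but $O(L\log L)$; or it is at least of order $4^L$. Integrals of envelopes of the family decide which case holds. The middle case contains the normal, Student and exponential-rate families, and there $O(L^2)$ calls also bound the expected square relative error. For the univariate normal family, both $L\log L$ and $L^2$ are optimal, already for indicator outputs. The learned sampler is allowed to lie outside the family, and we show that this is necessary in general.

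## 1 INTRODUCTION

Importance sampling (IS) can estimate a very small probability from a number of runs that does not grow with its rarity. An estimator of this kind has *bounded relative error* (BRE); see L'Ecuyer et al. (2010). When the model is too complex to analyze, one chooses a parametric family of samplers and tunes the parameter in a presimulation that passes through increasingly rare levels. The cross-entropy (CE) method of Rubinstein (1999) is the best known example.

Tuffin and Ridder (2012) observed that the relative error is then a random variable. They introduced weak and strong *probabilistic bounded relative error* (P-BRE), as well as bounded square relative error in expectation. Their general sufficient conditions make two assumptions: the family contains BRE samplers, and the learned density probably dominates these up to a constant. The second assumption amounts to successful learning. They left open what this learning costs, whether it can be "truly robust" in the sense of a bounded presimulation effort (their Remark 2), and when the property in expectation holds.

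Other guarantees concern other regimes or use the structure of the model. Homem-de-Mello (2007) studies the convergence of CE for a fixed event. Chan, Glynn, and Kroese (2011) compare exactly optimized parameters. Beh, Shadmi, and Simatos (2023) let the dimension grow while the probability stays away from zero. He et al. (2021) assume that a good parameter is a known function of the level. Deo and Murthy (2021) obtain logarithmic efficiency for black boxes with an asymptotic scaling structure. Arief et al. (2021) estimate bounds for monotone sets, and stress the difficulty of certifying iterative CE.

In this paper we drop the second assumption. Good samplers are supposed to exist at each level, but nothing is known about their parameters or about the shape of the events. Let the quantity to be estimated be at least $2^{-L}$. Effort is a deterministic cap on simulator calls, and guarantees are uniform over the models of Section 2. We obtain three results.

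- We classify all tame families of positive densities on an atomless space (Theorem 1). The effort needed for P-BRE is zero, or unbounded but $O(L\log L)$, or $\Omega(4^L)$. Thus a truly robust algorithm exists only when there is nothing to learn. The lower bounds in this classification use outputs with values in $[0,1]$.
- In the middle case, $O(L^2)$ calls give the property in expectation. For the univariate normal family we prove matching lower bounds with indicator outputs (Theorem 2). Hence P-BRE costs $\Theta(L\log L)$, whereas the property in expectation costs $\Theta(L^2)$.
- For normal mean shifts and outputs in $[0,1]$, every method that returns a member of the family needs $\Omega(4^L)$ calls for P-BRE (Proposition 6). This includes CE and variance minimization. With a sampler outside the family, $O(L\log L)$ calls suffice.

Section 2 sets up the learning problem, and Section 3 defines the three types of families. Section 4 gives the algorithm and the sufficient conditions. Section 5 proves their necessity, and Section 6 treats normal families.

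## 2 RARE EVENT SIMULATION AND THE LEARNING PROBLEM

Densities and integrals are taken with respect to a $\sigma$-finite measure $\nu$ on a space $\mathcal X$. We write $p(D)=\int_D p$. Throughout, $\mathcal Q$ is a family of everywhere positive probability densities.

A *model* consists of a nominal density $f$ and measurable outputs $g_t:\mathcal X\to[0,1]$, indexed by a level $t\ge0$. We require that $g_0=1$, that $g_t$ is nonincreasing in $t$, and that
$$\mu(t)=\int g_tf$$
is continuous and tends to zero. The main example is $g_t=I\{S\ge t\}$, for a score $S\ge0$ whose nominal law has no atoms. Conditional probabilities of such events and tempered outputs $e^{-tS}$ are also covered.

When $\mu(t)>0$, the zero-variance density is $\pi_t=g_tf/\mu(t)$. The IS estimator $g_t(X)f(X)/r(X)$, with $X\sim r$, has relative error given by
$$1+\mathrm{RE}^2=M(\pi_t,r),\qquad M(\pi,r)=\int\frac{\pi^2}{r}.$$
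Here $0/0=0$, and $M=\infty$ if $r$ vanishes on a set charged by $\pi$. Monotonicity and the Cauchy–Schwarz inequality give, respectively,
$$M(\pi_t,r)\le\Big(\frac{\mu(s)}{\mu(t)}\Big)^2M(\pi_s,r)\quad(s\le t),\tag{1}$$
$$M(\pi,r)\ge\frac{\pi(D)^2}{r(D)}.\tag{2}$$

**Definition 1** Let $K\ge1$ and let $L\ge2$ be an integer. The class $\mathcal P(K,L)$ consists of the models with a target level $T$ such that $\mu(T)\ge2^{-L}$ and
$$\text{for every }t\in[0,T]\text{ there is }q\in\mathcal Q\text{ with }M(\pi_t,q)\le K.\tag{3}$$

Condition (3) is the existence assumption of Tuffin and Ridder (2012, Section 4), made along nested levels.

**Example 1** Let $f$ be log-concave on $\mathbb R^d$, and let $\mathcal Q$ be the Student family with fixed degrees of freedom. Standardized log-concave densities have a common bound $Ce^{-c|x|}$, with constants depending only on $d$ (Kim and Samworth 2016). Hence (3) holds for all convex events, with $K$ independent of their rarity. As in (1), it also holds for arbitrary events that carry a fixed fraction of the probability of their convex hulls. □

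A *learner* knows $\mathcal Q,K,L,f$ and $T$. In one *call* it chooses a point $x$ and receives the function $t\mapsto g_t(x)$. For indicator outputs this is one evaluation of $S$. Its choices may be random and adaptive. It has *effort* $n(L)$ if, whatever the answers, it makes at most $n(L)$ calls and then returns a density $r$. Computation between calls is not counted. We write $\overline{\mathbb P}$ and $\overline{\mathbb E}$ for probability and expectation over the presimulation.

**Definition 2** Fix $K$.

A. A learner has *bounded square relative error in expectation* if $\overline{\mathbb E}[M(\pi_T,r)]$ is bounded over all $L$ and all problems in $\mathcal P(K,L)$.

B. It has *weak P-BRE* if for every $\alpha<1$ there is $b<\infty$ such that $\overline{\mathbb P}(M(\pi_T,r)\le b)\ge\alpha$ for all $L$ and all problems in $\mathcal P(K,L)$.

These are the definitions of Tuffin and Ridder, made uniform over the class. Their *strong* P-BRE puts a supremum over levels inside the probability. We obtain it in Proposition 2.

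## 3 DEFINITIONS OF THE THREE TYPES OF FAMILIES

The *overlap* of two densities is $\langle p,q\rangle=\int p\wedge q$. A good sampler must overlap every density that overlaps its target.

**Lemma 1** If $M(\pi,q)\le K$, then every density $p$ satisfies
$$\langle p,q\rangle\ge\frac{\langle p,\pi\rangle^2}{2K}.$$
In particular, $\langle\pi,q\rangle\ge1/(2K)$.

*Proof.* Put $h=p\wedge\pi$. On $\{h>0\}$ we have $h^2/(h\wedge q)\le\pi+\pi^2/q$. By Cauchy–Schwarz,
$$\Big(\int h\Big)^2\le(1+K)\int h\wedge q\le2K\langle p,q\rangle.\qquad\square$$

For $\mathcal A\subset\mathcal Q$, the *envelope* $e_{\mathcal A}$ is the essential supremum of its members. Its integral is
$$W(\mathcal A)=\sup\Big\{\int\max_{i\le m}q_i:\ m\ge1,\ q_1,\dots,q_m\in\mathcal A\Big\}.$$
This is the Shtarkov integral of universal coding, and $e_{\mathcal A}/W(\mathcal A)$ is the normalized maximum likelihood density (Shtarkov 1987).

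For $0<\eta<1$, let $B(p,\eta)=\{q\in\mathcal Q:\langle p,q\rangle\ge\eta\}$. Join two members of $\mathcal Q$ when their overlap is at least $\eta$, and call the connected components of this graph *$\eta$-components*. Set
$$W_{\rm loc}(\eta)=\sup_{p\in\mathcal Q}W(B(p,\eta)),\qquad W_{\rm con}(\eta)=\sup\{W(\mathcal A):\mathcal A\text{ is an }\eta\text{-component}\}.$$
Clearly $W_{\rm loc}\le W_{\rm con}$.

**Definition 3** The family is of

- *type I* if $W_{\rm con}(\eta)<\infty$ for all $\eta$;
- *type II* if $W_{\rm loc}(\eta)<\infty$ for all $\eta$, but it is not of type I;
- *type III* if $W_{\rm loc}(\eta)=\infty$ for some $\eta$.

We also need a precise meaning for "parametric".

**Definition 4** The family is *tame* if its members can be written $q_\theta(x)=F(\theta,\tau(x))$, where $\theta$ ranges over an arbitrary subset of $\mathbb R^k$, the statistic $\tau:\mathcal X\to\mathbb R^l$ is measurable, and $F$ is definable in the real exponential field.

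Every finite formula built from arithmetic operations, $\exp$, $\log$ and comparisons is definable. Normalizing constants can be appended to $\theta$. Thus all finite-dimensional exponential families are tame, as are Student families and mixtures of these with a fixed number of components.

The real exponential field is o-minimal (Wilkie 1996). We use tameness only through two known consequences.

**(F1)** There are constants $C,v$, depending only on $\mathcal Q$, such that every $\mathcal A\subset\mathcal Q$ with $W(\mathcal A)<\infty$ contains a $\kappa$-net in $L^1(\nu)$ of size at most $C(W(\mathcal A)/\kappa)^v$, for $0<\kappa<1$.

Indeed, the subgraphs of the $q_\theta$ form a Vapnik–Chervonenkis class (Laskowski 1992). The bound is Theorem 2.6.7 of van der Vaart and Wellner (1996), applied to the functions $(q/e_{\mathcal A})\wedge1$ under the density $e_{\mathcal A}/W(\mathcal A)$.

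**(F2)** Let $\Gamma=\{(\theta,(u,y)):y<F(\theta,u)\}$. For each $\eta>0$ there is $\eta'>0$ with the following property. If finitely supported probability measures $\rho_1,\rho_2$ satisfy $(\rho_1\otimes\rho_2)(\Gamma)\ge\eta$, then $\Gamma$ contains a product $A_1\times A_2$ with $\rho_1(A_1),\rho_2(A_2)\ge\eta'$.

This is a special case of Chernikov and Starchenko (2018, Proposition 4.1).

**Example 2** Consider the normal family on $\mathbb R^d$, or the Student family with fixed degrees of freedom. Its members are $q(x)=|\det A|^{-1}\psi(|A^{-1}(x-z)|)$ with $\psi$ decreasing. To bound $W(B(p,\eta))$ we may take $p=\psi(|\cdot|)$, by affine invariance.

Choose a centered ball $E$ of radius $R$ with $p(E^c)=\eta/4$. If $q\in B(p,\eta)$, both densities give mass at least $\eta/2$ to $E\cap(z+AE)$. This set has volume at most $(2R)^d/\|A^{-1}\|$, so
$$\|A^{-1}\|\le c:=2\psi(0)(2R)^d/\eta.$$
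Exchanging $p$ and $q$ gives $\|A\|\le c$, and then $|z|\le(1+c)R$. Consequently,
$$q(x)\le c^d\,\psi\big((|x|-(1+c)R)_+/c\big).$$
Integrating shows that $W_{\rm loc}(\eta)$ is at most polynomial in $1/\eta$. The whole family is one component with a nonintegrable envelope, so it is of type II. The same holds for the subfamily of mean shifts. □

**Example 3** Write a one-parameter exponential family around any member $p$ as $q_\theta=e^{\theta\tau}p/\Lambda(\theta)$. Shift $\tau$ so that $p(\tau>0)\le\eta/2\le p(\tau\ge0)$. Then $\Lambda(\theta)\ge\eta/2$ for $\theta\ge0$. If $\theta'\ge0$ and $q_{\theta'}\in B(p,\eta)$, then $\eta/2\le q_{\theta'}(\tau\le0)\le1/\Lambda(\theta')$. Hence
$$q_\theta\le(2/\eta)\,p+(4/\eta^2)\,q_{\theta'}\qquad(0\le\theta\le\theta').$$
Treating negative parameters likewise gives $W_{\rm loc}(\eta)\le12/\eta^2$. Marginalization increases overlaps, so a product of $d$ such families has $W_{\rm loc}(\eta)\le(12/\eta^2)^d$.

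For instance, the exponential densities with arbitrary rate form one component with envelope $1/(ex)$, and are of type II. With the rate confined to a compact subinterval of $(0,\infty)$, they are of type I. □

**Example 4** The mixtures $\frac12\mathcal N(0,1)+\frac12\mathcal N(\theta,1)$, $\theta\in\mathbb R$, have pairwise overlaps at least $1/2$ and a nonintegrable envelope. Every family containing them is of type III. □

## 4 SUFFICIENT CONDITIONS FOR LEARNING P-BRE

Let $\mathcal Q$ be tame and of type I or II. Put
$$\kappa=\frac1{32K},\qquad\eta=\frac{\kappa^2}{2K},\qquad W=W_{\rm loc}(\eta).$$
By (F1), every $B(p,\eta)$ contains a $\kappa$-net of size at most $N=\lceil C(W/\kappa)^v\rceil$. For $0<\delta<1$, put
$$n_0=\Big\lceil\frac{\ln(4LN/\delta)}{2\kappa^2}\Big\rceil.$$

The algorithm lets the neighbors of the current sampler compete, and keeps the one that reaches the rarest level. It borrows the multilevel structure of CE, truncated weights (Ionides 2008) and defensive mixing (Hesterberg 1995).

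1. Choose $p_0\in\mathcal Q$ with $M(f,p_0)\le K$. This needs no call.
2. For $j=1,\dots,L$:

   (a) For each $p$ in the net of $B(p_{j-1},\eta)$, call $n_0$ independent points $X_i\sim p$ and form
   $$\widehat\varphi_{j,p}(t)=\frac1{n_0}\sum_{i=1}^{n_0}\min\Big\{1,\frac{2^jg_t(X_i)f(X_i)}{p(X_i)}\Big\}.$$

   (b) The sets $\{t:\widehat\varphi_{j,p}(t)\ge2\kappa\}$ are initial intervals of $[0,\infty)$, possibly empty. Let $I_j$ be the largest, and let $p_j$ be a candidate attaining it.
3. For a level $t$, let $j$ be the first index with $t\in I_j$, and return
$$r_t=\frac f2+\frac{e_{\mathcal A}}{2W(\mathcal A)},\qquad\mathcal A=B(p_{j-1},\eta).$$
If there is no such index, return $r_t=f$.

**Proposition 1** The algorithm makes at most $LNn_0$ calls. On every problem in $\mathcal P(K,L)$,
$$\overline{\mathbb P}\Big(\sup_{t\le T}M(\pi_t,r_t)\le\frac{4W}{\eta}\Big)\ge1-\delta.$$
Moreover, $M(\pi_t,r_t)\le2/\mu(t)$ for every outcome of the presimulation.

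*Proof.* The last assertion follows from $r_t\ge f/2$ and $g_t^2\le g_t$.

Let $t_0=0$. For $j\ge1$, let $t_j$ be the largest level with $\mu(t_j)=2^{-j}$, and choose $u_j$ with $\mu(u_j)=\kappa2^{-j}$. These levels are deterministic and unknown to the algorithm. Given the earlier stages, $\widehat\varphi_{j,p}(t)$ has mean $\int p\wedge(2^jg_tf)$. This mean equals $\langle p,\pi_{t_j}\rangle$ at $t_j$, and is at most $\kappa$ at $u_j$.

By Hoeffding's inequality and a union bound, all these at most $2LN$ empirical values differ from their means by less than $\kappa$, with probability at least
$$1-4LNe^{-2n_0\kappa^2}\ge1-\delta.$$
We work on this event.

Whenever $t_j\le T$, choose $q_j^*\in\mathcal Q$ with $M(\pi_{t_j},q_j^*)\le K$. We claim that for every $j\in\{1,\dots,L\}$ with $t_{j-1}\le T$,
$$q^*_{j-1}\in B(p_{j-1},\eta),\qquad t_j\in I_j,\qquad\langle p_j,\pi_{t_j}\rangle\ge\kappa.\tag{4}$$
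The third assertion holds for $j=0$ by Lemma 1. Suppose that it holds for $j-1$. Lemma 1 then gives the first assertion for $j$.

By (1), $M(\pi_{t_j},q^*_{j-1})\le4K$. Another application of Lemma 1 gives
$$\langle q^*_{j-1},\pi_{t_j}\rangle\ge\frac1{8K}=4\kappa.\tag{5}$$
Some candidate $p$ therefore has $\langle p,\pi_{t_j}\rangle\ge3\kappa$, and so $\widehat\varphi_{j,p}(t_j)\ge2\kappa$. The winning interval contains the interval of this candidate, so $t_j\in I_j$. Thus $\widehat\varphi_{j,p_j}(t_j)\ge2\kappa$, which implies $\langle p_j,\pi_{t_j}\rangle\ge\kappa$. This proves (4).

Now fix $t\le T$, and let $k\ge1$ be the first index with $t\le t_k$. Then $k\le L$ and $t_{k-1}\le t$. By (4), $t\in I_k$. Hence the index $j$ of step 3 exists, and $t_{j-1}\le t$. Since $u_j\notin I_j$, we also have $\mu(t)\ge\kappa2^{-j}$. By (1),
$$M(\pi_t,q^*_{j-1})\le\frac{4K}{\kappa^2}=\frac2\eta.$$
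Finally, (4) gives $r_t\ge q^*_{j-1}/(2W)$ almost everywhere. □

The proof never requires $p_j$ to be a good sampler. It only has to overlap the target. By (3), the part that it misses is covered by a neighbor, and hence by the envelope. For this reason errors do not accumulate from level to level.

**Proposition 2** Let $\mathcal Q$ be tame and of type I or II, and fix $K$.

A. With $\delta=2^{-L}$, the algorithm has effort $O(L^2)$ and bounded square relative error in expectation.

B. With $\delta=L^{-2}$, it has effort $O(L\log L)$ and weak P-BRE.

C. Suppose that a model satisfies (3) at all levels, and that integers $L(t)\ge2$ with $\mu(t)\ge2^{-L(t)}$ are known. Use one run of B for each value of $L$, shared by the levels with $L(t)=L$. Then strong P-BRE holds: for every integer $k\ge2$,
$$\overline{\mathbb P}\Big(\sup_{t\ge0}M(\pi_t,r_t)\le\max\{4W/\eta,\,2^{k+1}\}\Big)\ge1-\frac1k.$$

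*Proof.* Even a failed run has $M\le2^{L+1}$. In A this gives $\overline{\mathbb E}[M]\le4W/\eta+2$. In B and C, runs with $L\le k$ have $M\le2^{k+1}$. The probability that any run with $L>k$ fails is at most $\sum_{L>k}L^{-2}\le1/k$. □

In case A, a final simulation of $n$ runs is unbiased. Its relative variance, including the randomness of the presimulation, is at most $(4W/\eta+1)/n$.

**Remark 1** In Examples 2 and 3, both $W$ and $N$ are at most polynomial in $K$. If only $K=2^{o(L)}$ is available, the effort and the expected square relative error in case A are still $2^{o(L)}$. For these families, logarithmic efficiency along the levels can therefore also be learned.

**Proposition 3** If $\mathcal Q$ is of type I, a learner making no call achieves $M(\pi_T,r)\le4KW_{\rm con}(\eta)$ on every $\mathcal P(K,L)$.

*Proof.* Take $q_0^*=p_0$. By (5) and Lemma 1, $\langle q^*_{j-1},q^*_j\rangle\ge\eta$ whenever $t_j\le T$. All these samplers therefore lie in the $\eta$-component of $p_0$. By (1), the last of them satisfies $M(\pi_T,q_j^*)\le4K$. Return the normalized envelope of this component. □

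## 5 NECESSARY CONDITIONS AND THE TRICHOTOMY

We first show that truly robust learning is impossible in type II.

**Proposition 4** Let $\mathcal Q$ be of type II. For all sufficiently large $K$, no learner with bounded effort has weak P-BRE.

*Proof.* Fix $\eta\le1/2$ with $W_{\rm con}(\eta)=\infty$, and let $K\ge8/\eta$. Given $m$, take an $\eta$-component $\mathcal A$ with
$$W(\mathcal A)>m\,W_{\rm loc}(1/(4m)).$$
Since $W$ is subadditive, we can select greedily $q_1,\dots,q_m\in\mathcal A$ with pairwise overlaps below $1/(4m)$. Partition $\mathcal X$ into sets $D_i$ on which $q_i$ is the largest of these densities. For $i\ne j$ we have $q_i(D_j)\le\langle q_i,q_j\rangle$, so $q_i(D_i)\ge3/4$.

We construct a reference model whose zero-variance density passes near every $q_i$. Choose a chain $p_0,\dots,p_k$ that contains all the $q_i$ and has consecutive overlaps at least $\eta$. Take $C$ so large that
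$$D=\{\max_jp_j\le C\min_jp_j\}$$
has mass at least $1-\eta/2$ under every $p_j$. For $0\le t\le T:=2k$, let $h_t$ interpolate linearly, at unit time steps, the restrictions to $D$ of
$$p_0,\quad p_0\wedge p_1,\quad p_1,\quad p_1\wedge p_2,\quad\dots,\quad p_k.$$
Put $h_t=h_T$ for $t>T$. Each $h_t$ lies below some $p_j$ and has integral at least $\eta/2$. Also $|\partial_th_t|\le Ch_t$ between integer times.

Set $f=h_0/\int h_0$. Let $g_t=e^{-Ct}h_t/h_0$ on $D$ and $g_t=e^{-Ct}$ elsewhere. This is a model with $\pi_t=h_t/\int h_t$, and it satisfies (3) with constant $2/\eta$. Let $s_i\le T$ be a level at which $h_{s_i}$ is the restriction of $q_i$. Then $\pi_{s_i}(D_i)\ge1/2$.

Problem $i$ agrees with the reference model outside $D_i$. On $D_i$ its output is
$$g^i_t=g_{t\wedge s_i}\min\{1,e^{T-t}\}.$$
Nothing changes before $s_i$. For $s_i\le t\le T$,
$$g_{s_i}I\{D_i\}\le g_t^i\le g_{s_i}.$$
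It follows that $\pi_t^i\le2\pi_{s_i}$ and $\pi^i_T(D_i)\ge1/2$. All $m$ problems thus belong to $\mathcal P(K,L)$ for one sufficiently large $L$.

Let the effort be at most $n$. Fix the learner's internal randomness and run it on the reference model, obtaining $r$. The run on problem $i$ is identical unless the reference run calls a point of $D_i$. This excludes at most $n$ indices. For any other index, (2) shows that $M(\pi_T^i,r)\le b$ requires $r(D_i)\ge1/(4b)$, which holds for at most $4b$ indices.

Averaging over the internal randomness, some problem has $\overline{\mathbb P}(M\le b)\le(n+4b)/m$. Since $m$ is arbitrary, weak P-BRE fails. □

For type III we hide a set that contributes to the second moment but is too small to find. Such arguments are classical. Ben Gal (2026) uses one, with a similar quadratic cost, for bounding the variance of a given sampler from its observed terms. Here the calls are adaptive, and the perturbation must preserve (3).

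**Lemma 2** Let $\nu$ be atomless and let $f$ be a positive density. Let $q_1,\dots,q_m\in\mathcal Q$ satisfy $M(f,q_i)\le K-1$, and let $D_1,\dots,D_m$ be disjoint sets with $w=\sum_iq_i(D_i)>0$. Suppose that a learner always returns a density in a set $\mathcal R$, and that $\liminf_L4^{-L}n(L)=0$. Then, for every $b$,
$$\inf_L\ \inf_{\mathcal P(K,L)}\overline{\mathbb P}\big(M(\pi_T,r)\le b\big)\le\sup_{r\in\mathcal R}\frac1w\sum_{i=1}^m\min\{q_i(D_i),\,8b\,r(D_i)\}.\tag{6}$$

*Proof.* Put $\lambda=2^{-L}$ and $T=L\ln2$, and fix an integer $a\ge1$. Within each $D_i$ consider the bands
$$\{2^s\le f/q_i<2^{s+1}\},\qquad s=-a,\dots,a.$$
The measure with density $f^2/q_i$ is finite and atomless. We can therefore split each band into finitely many *pieces* $H$ with $\int_Hf^2/q_i=\lambda^2$, and a remainder with a smaller integral.

Give a subset $H$ of $D_i$ the weight $q_i(H)$. Each piece and each remainder has weight at most $4^a\lambda^2$. The total weight of the pieces thus tends to $w$ when first $L\to\infty$ and then $a\to\infty$.

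For a piece $H\subset D_i$, define $g_t=\min\{1,e^{T-t}\}$ on $H$ and $g_t=e^{-t}$ elsewhere. For $t\le T$ we have $\mu(t)\ge e^{-t}$, and so
$$M(\pi_t,q_i)\le M(f,q_i)+e^{2t}\lambda^2\le K.$$
This problem belongs to $\mathcal P(K,L)$.

Cauchy–Schwarz gives $f(H)\le\lambda$, so $\mu(T)\le2\lambda$. Since $H$ lies in one band, $\lambda^2q_i(H)\le2f(H)^2$. By (2),
$$M(\pi_T,r)\ge\frac{f(H)^2}{4\lambda^2r(H)}\ge\frac{q_i(H)}{8r(H)}.$$

Fix the internal randomness and run the learner on $g_t\equiv e^{-t}$, obtaining $r$. It can achieve $M\le b$ on the problem of $H$ only if this run calls a point of $H$, or if $q_i(H)\le8b\,r(H)$. The pieces satisfying one of these conditions have total weight at most
$$n(L)\,4^a\lambda^2+\sum_i\min\{q_i(D_i),\,8b\,r(D_i)\}.$$
Choose $H$ with probability proportional to its weight, and average over the internal randomness. Let $L\to\infty$ along a sequence with $4^{-L}n(L)\to0$, and then let $a\to\infty$. This proves (6). □

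**Proposition 5** Let $\nu$ be atomless and let $\mathcal Q$ be tame and of type III. For all sufficiently large $K$, weak P-BRE requires $\liminf_L4^{-L}n(L)>0$.

*Proof.* Fix $\eta$ with $W_{\rm loc}(\eta)=\infty$. Take $\eta'$ from (F2), and let $K\ge1+1/\eta'$. For any $w_0$ there are $p\in\mathcal Q$ and distinct $q_1,\dots,q_m\in B(p,\eta)$ with $\int\max_iq_i\ge w_0$. Partition $\mathcal X$ into sets $D_i$ on which $q_i$ is largest.

The $q_i$ may overlap $p$ in different places, so we first extract a common part. Let $\rho_1$ give the parameter of $q_i$ a mass proportional to $q_i(D_i)$. Draw $X\sim p$ and then $Y$ uniformly on $(0,p(X))$. For each $i$,
$$\mathbb P(Y<q_i(X))=\langle p,q_i\rangle\ge\eta.$$
The vector $(I\{Y<q_i(X)\})_{i\le m}$ takes finitely many values. For each value of positive probability choose one representative $(\tau(x),y)$, and give it that probability. This defines a finitely supported $\rho_2$ with $(\rho_1\otimes\rho_2)(\Gamma)\ge\eta$.

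By (F2), there is a set $J$ of indices such that
$$\int\min_{i\in J}q_i\ge\eta',\qquad\sum_{i\in J}q_i(D_i)\ge\eta'w_0.$$
Let $f$ be the normalization of $\min_{i\in J}q_i$. Then $M(f,q_i)\le1/\eta'\le K-1$ for $i\in J$. If $\liminf_L4^{-L}n(L)=0$, Lemma 2 bounds the worst success probability by $8b/(\eta'w_0)$. Since $w_0$ is arbitrary, weak P-BRE fails. □

We can now state the classification. The effort bounds may involve constants that depend on $\mathcal Q$ and $K$.

**Theorem 1** Let $\mathcal Q$ be a tame family of positive densities with respect to an atomless $\sigma$-finite measure. For the classes $\mathcal P(K,L)$, exactly one of the following holds.

I. The family is of type I. For every $K$, bounded relative error is achieved without any call.

II. The family is of type II. For every $K$, effort $O(L\log L)$ gives weak P-BRE, and strong P-BRE as in Proposition 2C. Effort $O(L^2)$ gives bounded square relative error in expectation. For all large $K$, no bounded effort gives weak P-BRE.

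III. The family is of type III. For all large $K$, every learner with weak P-BRE has effort $\Omega(4^L)$.

*Proof.* Combine Propositions 2–5. □

**Remark 2** Enlarging a family makes (3) less informative. This is why a richer family, such as that of Example 4, can be harder to learn. Note also that case III concerns the variance. An estimator with large variance may still be accurate with high probability; see Chatterjee and Diaconis (2018) and Bai et al. (2021).

## 6 NORMAL FAMILIES

### 6.1 The Exact Orders of the Effort

Neither upper bound in case II can be improved in general. The proof adapts the sensitivity argument for noisy decision trees (Reischuk and Schmeltz 1991; Feige et al. 1994). Our simulator is deterministic, so the noise has to be built into the events. The learner can also recognize the target event, so wrong paths must be expensive to rule out.

**Theorem 2** Let $\mathcal Q$ be the family of all normal densities on $\mathbb R$, and fix $K\ge48$.

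A. The least order of effort giving weak P-BRE is $L\log L$.

B. The least order of effort giving bounded square relative error in expectation is $L^2$.

Both lower bounds hold with $f$ uniform on $[0,1)$ and indicator outputs. The lower bound in A holds even for finding one point of $\{S\ge T\}$ with probability $1/4$.

*Proof.* The upper bounds follow from Example 2 and Proposition 2. For the lower bounds, let $L$ be large, and let $m$ be the largest even integer with $2m+2\le L$.

*Step 1: a random problem.* Identify the half-open 4-adic subintervals of $[0,1)$ of depth at most $m$ with the nodes of a complete 4-ary tree. Rank them $0,\dots,T-1$ in depth-first order, with parents first and children from left to right. The number $T$ of nodes is the target level.

Grow a random subtree $\mathcal T$ from the root, with all choices independent. Every node of depth less than $m$ has a *left child*, chosen uniformly from its first two quarters. With probability $1/2$ it also has a *right child*, chosen uniformly from its last two quarters. The *spine* $v_0,\dots,v_m$ starts at the root and takes the right child whenever there is one, and the left child otherwise. Write $\ell(\mathcal T)=v_m$.

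Divide the intervals of depth $m$ into equal small cells. Let $G(x)$ be constant on each cell, with independent values of law
$$\mathbb P(G=k)=2^{-k-1},\qquad k\ge0,$$
independent of $\mathcal T$. Call $G$ *regular* if $\{G=0\}$ fills at least a quarter of every interval of depth $m$. Choose the cells so small that regularity fails with probability at most $4^{-m}$.

For $x\in[0,1)$, start at the deepest node of $\mathcal T$ containing $x$. Go up $G(x)$ generations, stopping at the root if necessary, and call the resulting node $a(x)$. Define
$$S(x)=\begin{cases}T+x,&a(x)=\ell(\mathcal T),\\ \operatorname{rank}(a(x))+x,&\text{otherwise},\end{cases}$$
and put $S=0$ outside $[0,1)$. The nominal law of $S$ has no atoms.

Put $s_j=\operatorname{rank}(v_j)$ for $j<m$, and $s_m=T$. Every node of $\mathcal T$ ranked after $v_j$ is a descendant of $v_j$. Hence, within $[0,1)$,
$$v_j\cap\{G=0\}\subset\{S\ge s_j\}\subset v_j.$$
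Suppose that $G$ is regular. For $s_j\le t\le s_{j+1}$, the event $\{S\ge t\}$ is then a subset of $v_j$ of length at least $|v_j|/16$. The normal density centered on $v_j$ with standard deviation $|v_j|$ is at least $1/(3|v_j|)$ on $v_j$. It therefore has $M\le48$. Also $\mu(T)\ge4^{-m-1}\ge2^{-L}$, so the problem belongs to $\mathcal P(K,L)$.

*Step 2: adding a branch.* Consider an algorithm with at most $n$ calls. Its *blind run* is the run in which every call in $[0,1)$ is answered by $\operatorname{rank}(a(x))+x$. The true and blind runs make the same calls up to and including the first call in $\ell(\mathcal T)$.

Let $Z$ be the set of $j\in\{0,\dots,m/2-1\}$ for which $v_j$ has no right child. Its size is binomial with parameters $m/2$ and $1/2$, so $\mathbb P(|Z|\ge m/8)\to1$. For $j\in Z$, let $n_j$ be the number of calls of the blind run in the right half of $v_j$. These halves are disjoint. By convexity,
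$$\sum_{j\in Z}2^{-n_j}\ge\frac m8\,2^{-8n/m}\qquad\text{when }|Z|\ge m/8.\tag{7}$$

For $j\in Z$, form $\mathcal T^{+j}$ by giving $v_j$ an independent random right child with its descendants. Call this new branch $U$. For $j<m/2$ outside $Z$, form $\mathcal T^{-j}$ by deleting the right branch of $v_j$. A right child is present with probability $1/2$, so for every nonnegative function $\Psi$,
$$\mathbb E\big[I\{j\in Z\}\Psi(\mathcal T,\mathcal T^{+j})\big]=\mathbb E\big[I\{j\notin Z\}\Psi(\mathcal T^{-j},\mathcal T)\big].\tag{8}$$

Fix $\mathcal T$, an index $j\in Z$ and the internal randomness. Let $\omega$ be a possible record of calls and answers of the blind run on $\mathcal T$. Let $Y_j$ be the sum, over its calls $x$, of the number of nodes of $U$ containing $x$. A fixed point in the right half of $v_j$ lies in at least $i$ such nodes with probability at most $2^{-i}$. Other points lie in none. Thus
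$$\mathbb E_U[Y_j]\le n_j.\tag{9}$$

If the deepest node containing $x$ has depth $d$, then $a(x)$ has depth $i\in\{1,\dots,d\}$ with probability $2^{-(d-i)-1}$, and is the root with probability $2^{-d}$. Increasing $d$ by $k$ multiplies each of these probabilities by $2^{-k}$. The probability of a record is a product over the distinct cells called. Therefore, with probabilities taken over $G$,
$$\mathbb P_{\mathcal T^{+j}}(\omega)\ge2^{-Y_j}\,\mathbb P^{\rm blind}_{\mathcal T}(\omega).\tag{10}$$
This holds for both the blind and the true run on $\mathcal T^{+j}$, because no answer in $\omega$ refers to $\ell(\mathcal T^{+j})$.

*Step 3: proof of A.* Suppose that, on every problem of Step 1 with regular $G$, the algorithm calls a point of $\{S\ge T\}$ with probability at least $1/4$. For large $m$, there is then probability at least $1/5$ that the blind run calls a point of $\ell(\mathcal T)$ and $|Z|\ge m/8$.

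Let $V$ count the $j<m/2$ outside $Z$ for which the blind run on $\mathcal T$ calls a point of $\ell(\mathcal T^{-j})$. Apply (8), then (10), then Jensen's inequality with (9), and finally (7). This gives
$$\mathbb E[V]\ge\mathbb E\Big[I\{\text{the blind run calls a point of }\ell(\mathcal T)\}\sum_{j\in Z}2^{-n_j}\Big]\ge\frac m{40}\,2^{-8n/m}.\tag{11}$$

Say that a nonroot node of $\mathcal T$ is *entered* once it contains a called point. Each $j$ counted by $V$ accounts for $m-j>m/2$ entered nodes in the left branch of $v_j$. These branches are disjoint.

On the other hand, the blind run enters at most $2n$ nodes on average. To see this, condition on $G$ and on the internal randomness. Reveal the children of the root, and those of each node when it is entered. This information determines all answers so far, and leaves the descendants of nonentered nodes unexposed. A call that enters a new node therefore enters a child of that node with conditional probability at most $1/2$. So each call enters at most two new nodes on average.

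It follows that $\mathbb E[V]\le4n/m$. Comparing with (11), and using $y\le2^y$ for $y=n/m$, we obtain
$$n\ge\frac m9\log_2\frac m{160}.$$

Now let a learner have weak P-BRE, and choose $b$ for $\alpha=1/2$. By (2), $M\le b$ implies $r(\{S\ge T\})\ge1/b$. After $\lceil b\rceil$ further calls drawn from $r$, the target event has been found with probability at least $(1-e^{-1})/2>1/4$. Hence $n(L)=\Omega(L\log L)$.

*Step 4: proof of B.* Suppose that $\overline{\mathbb E}[M]\le b$ on every problem, and put $r'=(r+f)/2$. We always have $1/r'(\ell(\mathcal T))\le2\cdot4^m$. For regular $G$, (2) also gives $1/r'(\ell(\mathcal T))\le2M$. Averaging the true run over all randomness yields
$$\mathbb E\big[1/r'(\ell(\mathcal T))\big]\le2b+2.$$
Fix $j<m/2$ and restrict this expectation to $\{j\notin Z\}$. By (8) and (10),
$$2b+2\ge\mathbb E\Big[I\{j\in Z\}\frac{2^{-Y_j}}{r'(\ell(\mathcal T^{+j}))}\Big].\tag{12}$$
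In (12), $r'$ comes from the blind run on $\mathcal T$, and so does not depend on $U$.

Given $\mathcal T$, the leaf $\ell(\mathcal T^{+j})$ takes each value with probability at most $2^{-(m-j)}$. Hence $\mathbb E_U[r'(\ell(\mathcal T^{+j}))]\le2^{-m/2}$. Jensen's inequality gives
$$\mathbb E_U\big[-\log_2r'(\ell(\mathcal T^{+j}))\big]\ge m/2.$$
By (9) and Jensen's inequality again, the average over $U$ of the fraction in (12) is at least $2^{m/2-n_j}$. Sum (12) over $j<m/2$ and use (7). For large $m$,
$$m(b+1)\ge\frac m{16}\,2^{m/2-8n/m}.$$
Thus $n\ge m^2/16-(m/8)\log_2(16(b+1))$, which is $\Omega(L^2)$. □

### 6.2 Mean Shifts and Cross-Entropy Estimators

The algorithm of Section 4 returns a density outside the family, and its constants grow quickly with the dimension. In general, neither feature can be removed.

**Proposition 6** Let $\mathcal Q=\{\mathcal N(\theta,I_d):\theta\in\mathbb R^d\}$ and $K\ge4$. Consider a learner for $\mathcal P(K,L)$ with $\liminf_L4^{-L}n(L)=0$.

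A. If it always returns a member of $\mathcal Q$, it does not have weak P-BRE.

B. Whatever densities it returns, if $\overline{\mathbb P}(M(\pi_T,r)\le b)\ge1/2$ on all problems, then $b\ge e^{\sqrt{d-1}-1/2}/16$.

*Proof.* Take $f=\mathcal N(0,I_d)$. For $|\theta|=1$ we have $M(f,q_\theta)=e\le K-1$.

For A, apply Lemma 2 to the shifts $\theta=(\pm1,0,\dots,0)$ and the sets $D_\pm=\{\pm x_1\ge R\}$. Let $\overline\Phi$ be the standard normal tail. Every member of $\mathcal Q$ gives mass at most $\overline\Phi(R)$ to one of the two sets. The right side of (6) is therefore at most
$$\frac12+4b\,\frac{\overline\Phi(R)}{\overline\Phi(R-1)},$$
which tends to $1/2$ as $R\to\infty$. Definition 2B fails for every $\alpha>1/2$.

For B, take finitely many unit vectors $\theta$, and partition the space according to the largest density. As these finite sets become dense in the sphere, $w$ tends to
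$$\int\sup_{|\theta|=1}q_\theta=\mathbb E_f\big[e^{|X|-1/2}\big]\ge e^{\sqrt{d-1}-1/2}.$$
Here we used Jensen's inequality and the Gaussian Poincaré bound $\operatorname{Var}|X|\le1$. By (6), $1/2\le8b/w$, which proves the claim. □

This family is of type II. For P-BRE on the same class of problems, the algorithm of Section 4 thus needs $O(L\log L)$ calls, while any procedure that fits a mean shift and then simulates from it needs $\Omega(4^L)$.
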